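# Planning Guarantees for Graph-Hamiltonian World Models Without Self-Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded, well-conditioned design does not call for self-normalized concentration. We use this observation to simplify the proof of the finite-sample planning guarantee for graph-Hamiltonian world models (Sunder, 2026, Theorem 5.2). The original proof imports a martingale inequality that measures the regression noise in a random matrix norm. We measure the noise in the Euclidean norm, where one standard Gaussian average controls it, and handle approximation error and ridge bias together by Cauchy–Schwarz. The proof is self-contained and covers adaptive data and misspecified laws. It gives the rate $\sqrt{(P_G+\log(1/\delta))/n}$ with no extra logarithm, simultaneously for all ridge parameters $\lambda\ge0$. A short optional calculation recovers the finer conditioning dependence of the original regression bound.

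## 1. Introduction: Well-Conditioned Designs Do Not Need Self-Normalization

Sunder (2026) studies an agent that fits a graph-local Hamiltonian by ridge regression and plans with the fitted dynamics. The main theorem of that paper bounds the agent's loss in value by a statistical term of order $\sqrt{P_G/n}$ plus approximation, discretization, and planning errors. Here $P_G$ is the number of energy coefficients and $n$ is the number of samples.

One step of that proof is not elementary. The noise sum is measured in the norm of the inverse Gram matrix. With adaptive data this matrix depends on the noise, so the proof invokes a self-normalized martingale inequality.

**Why this step can be removed.** Self-normalization is built for Gram matrices whose size is not known in advance. The theorem already assumes bounds on both sides. The upper bound makes the noise sum an ordinary sub-Gaussian vector. The lower bound converts its Euclidean length into estimation error, separately for each data set. The dependence between noise and Gram matrix therefore never has to be analyzed.

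The self-normalized inequality is usually proved by the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011). Other routes to such bounds use PAC-Bayes inequalities (Ziemann, 2024), likelihood mixing (Kirschner et al., 2025), or online regret (Chen et al., 2026). The tools used here are also known. We take the Gaussian average from Hsu et al. (2012). Treating the noise sum and the Gram matrix separately is familiar in system identification (Faradonbeh et al., 2018), and Simchowitz et al. (2018) discuss its cost in conditioning. The trajectory comparison is the standard simulation argument (Kearns & Singh, 2002; Asadi et al., 2018), in the form used by Sunder (2026).

**Novelty.** The contribution is to remove the one imported concentration theorem from the only proof of the planning guarantee that we know. Table 1 lists the steps that disappear with it.

*Table 1. The two proofs, with the cited inequality unfolded.*

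| Step | Original proof | This proof |
|---|---|---|
| Norm on the noise | Inverse of a random Gram matrix | Euclidean |
| Exponential moment | Supermartingale with a random compensator | One deterministic bound per sample |
| Averaging | Gaussian integral with a random matrix | Standard Gaussian average |
| Dimension factor | Log-determinant, then an eigenvalue estimate | The number $2^{P_G/2}$ |
| Approximation and ridge bias | Two dual-norm estimates | One Cauchy–Schwarz inequality |
| Rollouts and planning | Gronwall and a simulation recursion | The same, proved in full |

**Contributions.**

1. **Elementary proof:** Appendices B and C prove the planning guarantee without citing any concentration inequality or lemma of the original paper.
2. **Log-free rate:** the bound has no factor $\log n$, and it allows $\lambda=0$ or a data-dependent $\lambda$.
3. **Optional refinement:** Appendix D recovers the conditioning dependence of the auxiliary Theorem 5.3 of Sunder (2026), without determinants.

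**What we claim.** We prove the theorem under the hypotheses of its original proof, with the multipliers on approximation and discretization error that the original proof produces. The printed statement leaves these multipliers implicit, and Proposition 3.6 shows that they cannot be replaced by one.

**What we do not claim.** Neither the Gaussian average nor the trajectory comparison is a new technique.

## 2. Learning a Graph-Local Law and Planning with It

Fix a graph $G=(V,E)$. States $x=(q,p)$ lie in a compact set $\mathcal X\subset\mathbb R^{2d|V|}$, actions $a$ lie in $\mathcal A$, and $z=(x,a)$. We write $J$ for the canonical symplectic matrix. All vector norms are Euclidean.

**Definition 2.1** (Finite-basis law). Collect $p_v$ features per node and $p_e$ features per edge into a vector $\phi_G(z)$ of length $P_G=|V|p_v+|E|p_e$. The Hamiltonian $H_\theta=\theta^\top\phi_G$ has vector field

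$$f_\theta(z)=J\nabla_xH_\theta(z)=A(z)\theta,\qquad A(z)\in\mathbb R^{2d|V|\times P_G}.$$

The learner observes $y_k=f_\star(z_k)+\epsilon_k$ for $k=1,\dots,n$, where $f_\star$ is the true field. With $A_k=A(z_k)$ and $\lambda\ge0$, it computes

$$\widehat\theta=\arg\min_\theta\sum_{k=1}^n\|y_k-A_k\theta\|^2+\lambda\|\theta\|^2,\qquad \widehat f=f_{\widehat\theta}.\tag{1}$$

**Definition 2.2** (True and learned models). Let $\Phi_s^a$ and $\widehat\Phi_s^a$ be the time-$s$ flows of $f_\star(\cdot,a)$ and $\widehat f(\cdot,a)$. Let $\Psi^a$ be the numerical step that approximates $\widehat\Phi_h^a$. The two models are

$$M:\ x_{t+1}=\Phi_h^{a_t}(x_t)+\xi_t,\qquad\quad \widehat M:\ x_{t+1}=\Psi^{a_t}(x_t)+\xi_t.$$

The exogenous noise $(\xi_t)$ has the same law in both and may be zero. In either model, a policy $a_t=\pi_t(x_t)$ started at $x$ has value $V^\pi(x)=\mathbb E_\xi\sum_{t=0}^{H-1}r_t(x_t,a_t)$.

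Given a policy class $\Pi$, we call $\widehat\pi\in\Pi$ *$\epsilon_{\rm plan}$-optimal at $x$* if $V_{\widehat M}^{\pi}(x)\le V_{\widehat M}^{\widehat\pi}(x)+\epsilon_{\rm plan}$ for all $\pi\in\Pi$.

## 3. Sample Complexity Without Self-Normalization

The hypotheses below spell out Assumption 5.1 of Sunder (2026), following Appendices A and C of that paper.

**Assumption 3.1** (Regression and rollout conditions).

(a) *Noise.* For a filtration $(\mathcal F_k)$, the point $z_k$ is $\mathcal F_{k-1}$-measurable and $\epsilon_k$ is $\mathcal F_k$-measurable. For some $\sigma>0$ and all $u$,
$$\mathbb E\big[e^{\langle u,\epsilon_k\rangle}\mid\mathcal F_{k-1}\big]\le e^{\sigma^2\|u\|^2/2}.$$

(b) *Design.* We have $\sup_z\|A(z)\|_{\rm op}\le B$ and $\sum_kA_k^\top A_k\succeq n\kappa I$, with $\kappa>0$.

(c) *Approximation.* Some $\theta^\dagger$ with $\|\theta^\dagger\|\le S$ satisfies $\sup_z\|f_\star(z)-A(z)\theta^\dagger\|\le\epsilon_{\rm app}$.

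(d) *Rollouts.* Rollouts stay in $\mathcal X$, and each $f_\star(\cdot,a)$ is $L$-Lipschitz there. For all $\pi\in\Pi$ and all $t$, the map $x\mapsto\Phi_h^{\pi_t(x)}(x)$ is $L_\Phi$-Lipschitz and the reward $x\mapsto r_t(x,\pi_t(x))$ is $L_R$-Lipschitz. The numerical step satisfies $\|\Psi^a(x)-\widehat\Phi_h^a(x)\|\le\epsilon_{\rm num}$.

Define the sensitivity constants

$$c_h=\int_0^he^{Ls}\,ds,\qquad K_H=2L_R\sum_{t=0}^{H-1}\sum_{j=0}^{t-1}L_\Phi^{\,j},\qquad C_H=c_hK_H.$$

In units of value, the approximation and discretization errors are

$$\epsilon_{\rm approx}=C_H\Big(1+\frac B{\sqrt\kappa}\Big)\epsilon_{\rm app},\qquad \epsilon_{\rm disc}=K_H\,\epsilon_{\rm num}.\tag{2}$$

> **Proof map**
> Gaussian average ⇒ length of the noise sum ⇒ vector-field error ⇒ planning gap

**Theorem 3.2** (Planning guarantee). *Suppose Assumption 3.1 holds and $\delta\in(0,1)$. With probability at least $1-\delta$, for every initial state $x$, every $\pi^\star\in\Pi$, and every $\widehat\pi$ that is $\epsilon_{\rm plan}$-optimal at $x$,*

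$$V_M^{\pi^\star}(x)-V_M^{\widehat\pi}(x)\le C_H\left[\frac{2B^2\sigma}{\kappa}\sqrt{\frac{P_G+\log(1/\delta)}n}+BS\sqrt{\frac{\lambda}{n\kappa}}\,\right]+\epsilon_{\rm approx}+\epsilon_{\rm disc}+\epsilon_{\rm plan}.\tag{3}$$

*The same event works for all $\lambda\ge0$.*

This gives Theorem 5.2 of Sunder (2026), whose term $\widetilde O\big(C_H\sigma\sqrt{(P_G+\log(1/\delta))/n}\big)$ absorbs the design constants and the $O(n^{-1/2})$ ridge bias. The proof has two parts. Appendix B establishes the following regression bound, and Appendix C propagates it along rollouts.

**Theorem 3.3** (Regression). *Under Assumption 3.1(a)–(c), with probability at least $1-\delta$, simultaneously for all $\lambda\ge0$,*

$$\sup_z\|\widehat f(z)-f_\star(z)\|\le\frac B{\sqrt{\lambda+n\kappa}}\Big[\beta+\sqrt n\,\epsilon_{\rm app}+\sqrt\lambda\,S\Big]+\epsilon_{\rm app},\tag{4}$$

*where $\beta=2\sigma B\sqrt{(P_G+\log(1/\delta))/\kappa}$.*

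Assumption 3.1(b) forces $\kappa\le B^2$. Hence, if $\lambda S^2\le\sigma^2P_G$, the second term in the bracket of (3) is at most half the first. Solving for $n$ gives the sample complexity.

**Corollary 3.4** (Sample complexity). *Suppose also that $\lambda S^2\le\sigma^2P_G$ and $\gamma=\epsilon-\epsilon_{\rm approx}-\epsilon_{\rm disc}-\epsilon_{\rm plan}>0$. Then the planning gap is at most $\epsilon$ with probability at least $1-\delta$ whenever*

$$n\ge\frac{9C_H^2B^4\sigma^2\,(P_G+\log(1/\delta))}{\kappa^2\gamma^2}.$$

**Dependence on conditioning.** The original planning theorem does not track $B$ and $\kappa$, but its supporting Theorem 5.3 does. That result is (4) with $\beta=\sigma\sqrt{P_G\log(1+nB^2/\lambda)+2\log(1/\delta)}$. Our $\beta$ exchanges the logarithm for a factor $B/\sqrt\kappa$. When this factor is large, the following variant avoids it.

**Proposition 3.5** (Sharper conditioning). *Fix $\lambda\ge0$ and put $\Lambda=(\lambda+nB^2)/(\lambda+n\kappa)\le B^2/\kappa$. Under Assumption 3.1(a)–(c), with probability at least $1-\delta$, the bound (4) holds with*

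$$\beta=\sigma\sqrt{2P_G\log(2\Lambda)+4\log(1/\delta)}.$$

*Under all of Assumption 3.1, the first term in the bracket of (3) may then be replaced by $B\beta/\sqrt{n\kappa}$.*

This recovers the original Theorem 5.3 as stated. For $0<\lambda\le nB^2$, this $\beta$ is at most twice the original one, because $2\Lambda\le(1+nB^2/\lambda)^2$.

**Units of the error terms.** Chaining the estimates in the original appendices produces the multipliers in (2). The next result shows that the theorem must be read with such multipliers.

**Proposition 3.6** (Sharpness of the multipliers). *For every $R>0$, there are two instances of Assumption 3.1 with $C_H=K_H=2R$ and $\epsilon_{\rm plan}=0$ such that, for every $n$:*

1. *in the first, $\epsilon_{\rm num}=0$ and the planning gap is $C_H\epsilon_{\rm app}>0$;*
2. *in the second, $\epsilon_{\rm app}=0$ and the planning gap is $K_H\epsilon_{\rm num}>0$.*

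Taking $R=1$ and $n\to\infty$ rules out coefficient one on either raw error.

## 4. Limitations and Extensions

**Fixed sample size.** Like the original theorem, our bound concerns one value of $n$ and a well-conditioned design. Self-normalization remains useful for time-uniform bounds and singular designs.

**Observed conditioning.** The probability estimate in Appendix B does not involve $\kappa$. In Theorems 3.2 and 3.3, one may therefore take $\kappa$ to be the observed smallest eigenvalue of $n^{-1}\sum_kA_k^\top A_k$, whenever it is positive.

**Verifier gates.** Appendix C is deterministic and uniform over policies. Theorem 3.2 thus also holds over any data-dependent subclass of $\Pi$, such as the policies that pass the residual checks of Sunder (2026).

## 5. Conclusion

The graph-Hamiltonian planning guarantee needs only one probabilistic fact: the noise sum has Euclidean length of order $\sqrt{n(P_G+\log(1/\delta))}$. A Gaussian average proves it. The rest follows from stationarity of the ridge objective and a comparison of trajectories.

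## Impact Statement

This paper makes an existing guarantee easier to check and displays its constants. The guarantee remains conditional on Assumption 3.1 and does not certify a deployed physical model.

## A. Conventions in the Assumptions

Assumption 3.1(a) is a property of the conditional law of $\epsilon_k$. It therefore applies to $\mathcal F_{k-1}$-measurable vectors $u$ as well as constant ones.

In (d), staying in $\mathcal X$ includes the true and learned flow segments of duration $h$ that start at visited state–action pairs. The original flow comparison needs the same convention. Suprema over $z$ range over $\mathcal X\times\mathcal A$, which contains the sample points.

## B. Regression Proof

We prove Theorem 3.3. Put $Z=\sum_kA_k^\top\epsilon_k$ and $W=Z/(\sigma B\sqrt n)$.

**The noise sum.** Fix $u\in\mathbb R^{P_G}$. The vector $A_ku$ is $\mathcal F_{k-1}$-measurable and has norm at most $B\|u\|$, so

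$$\mathbb E\Big[\exp\frac{\langle A_ku,\epsilon_k\rangle}{\sigma B\sqrt n}\ \Big|\ \mathcal F_{k-1}\Big]\le e^{\|u\|^2/(2n)}.$$

Applying this for $k=n,\dots,1$ gives $\mathbb Ee^{\langle u,W\rangle}\le e^{\|u\|^2/2}$. Let $g\sim N(0,I_{P_G})$ be independent of the data. Averaging in the two possible orders, by Tonelli's theorem,

$$\mathbb Ee^{\|W\|^2/4}=\mathbb Ee^{\langle g,W\rangle/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}=2^{P_G/2}.$$

By Markov's inequality, $\|W\|^2\le2P_G\log2+4\log(1/\delta)$ with probability at least $1-\delta$. On this event, which does not involve $\lambda$, we have $\|Z\|\le\beta\sqrt{n\kappa}$.

**The estimator.** Put $\Delta=\widehat\theta-\theta^\dagger$, $b_k=f_\star(z_k)-A_k\theta^\dagger$, and

$$Q(w)=\sum_k\|A_kw\|^2+\lambda\|w\|^2\ \ge\ (\lambda+n\kappa)\|w\|^2.$$

The derivative of the objective in (1) at $\widehat\theta$ in direction $\Delta$ vanishes. Since $y_k-A_k\widehat\theta=\epsilon_k+b_k-A_k\Delta$, this says

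$$Q(\Delta)=\langle Z,\Delta\rangle+\Big[\sum_k\langle b_k,A_k\Delta\rangle-\lambda\langle\theta^\dagger,\Delta\rangle\Big].$$

On the event above,

$$\langle Z,\Delta\rangle\le\beta\sqrt{Q(\Delta)}.\tag{5}$$

By Cauchy–Schwarz, the bracket is at most $\sqrt{n\epsilon_{\rm app}^2+\lambda S^2}\,\sqrt{Q(\Delta)}$. Therefore

$$\sqrt{\lambda+n\kappa}\,\|\Delta\|\le\sqrt{Q(\Delta)}\le\beta+\sqrt n\,\epsilon_{\rm app}+\sqrt\lambda\,S.$$

Now (4) follows from $\|\widehat f(z)-f_\star(z)\|\le B\|\Delta\|+\epsilon_{\rm app}$. ∎

## C. Rollout and Planning Proof

We prove Theorem 3.2. Fix the data, and put $\eta=\sup_z\|\widehat f(z)-f_\star(z)\|$ and $\zeta=c_h\eta+\epsilon_{\rm num}$.

**One step.** For a visited pair $(x,a)$, let $\rho(s)=\|\widehat\Phi_s^a(x)-\Phi_s^a(x)\|$. Subtracting the integral equations of the two flows gives

$$\rho(s)\le U(s):=\int_0^s\big(\eta+L\rho(\tau)\big)\,d\tau.$$

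Thus $(e^{-Ls}U)'\le\eta e^{-Ls}$, and integration yields $\rho(h)\le U(h)\le c_h\eta$. Adding the numerical error gives $\|\Psi^a(x)-\Phi_h^a(x)\|\le\zeta$.

**One policy.** Run $\pi\in\Pi$ in both models from the same state with the same noise $(\xi_t)$, producing $x_t$ and $\widehat x_t$. With $F_t(x)=\Phi_h^{\pi_t(x)}(x)$,

$$\|\widehat x_{t+1}-x_{t+1}\|\le\|\Psi^{\pi_t(\widehat x_t)}(\widehat x_t)-F_t(\widehat x_t)\|+\|F_t(\widehat x_t)-F_t(x_t)\|\le\zeta+L_\Phi\|\widehat x_t-x_t\|.$$

Hence $\|\widehat x_t-x_t\|\le\zeta\sum_{j<t}L_\Phi^{\,j}$. Summing the reward differences and averaging over the noise gives $|V_M^\pi(x)-V_{\widehat M}^\pi(x)|\le K_H\zeta/2$.

**The planner.** Apply this bound to $\pi^\star$ and to $\widehat\pi$:

$$V_M^{\pi^\star}(x)-V_M^{\widehat\pi}(x)\le V_{\widehat M}^{\pi^\star}(x)-V_{\widehat M}^{\widehat\pi}(x)+K_H\zeta\le\epsilon_{\rm plan}+C_H\eta+\epsilon_{\rm disc}.$$

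Bounding $\eta$ by (4) and using $\lambda+n\kappa\ge n\kappa$ gives (3). ∎

This completes the proof of the main theorem, which does not use the remaining appendices.

## D. Sharper Conditioning

We prove Proposition 3.5. The argument is a reduced form of the method of mixtures (de la Peña et al., 2009), in which two scalar bounds replace the determinant.

Keep $Z$ and $Q$ from Appendix B. With $m_-=\lambda+n\kappa$ and $m_+=\lambda+nB^2$, we have $m_-\|w\|^2\le Q(w)\le m_+\|w\|^2$. Let $N=\sup_{w\ne0}\langle Z,w\rangle/\sqrt{Q(w)}$.

Maximizing along rays shows that the quadratic $\langle Z,w\rangle-Q(w)$ has maximum $N^2/4$. If $v$ is its maximizer, the quadratic equals $N^2/4-Q(w-v)$. So for every $w$,

$$\frac{N^2}4-m_+\|w-v\|^2\ \le\ \langle Z,w\rangle-Q(w)\ \le\ T(w)-\frac{m_-}2\|w\|^2,\tag{6}$$

where $T(w)=\sum_k\big(\langle\epsilon_k,A_kw\rangle-\tfrac12\|A_kw\|^2\big)$. For fixed $w$, successive conditioning with $u=A_kw/\sigma^2$ in Assumption 3.1(a) gives $\mathbb Ee^{T(w)/\sigma^2}\le1$.

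Divide (6) by $\sigma^2$, exponentiate, integrate over $w\in\mathbb R^{P_G}$, and take expectations. Translation invariance removes $v$ on the left, and Tonelli's theorem applies on the right:

$$\Big(\frac{\pi\sigma^2}{m_+}\Big)^{P_G/2}\,\mathbb Ee^{N^2/(4\sigma^2)}\le\Big(\frac{2\pi\sigma^2}{m_-}\Big)^{P_G/2}.$$

By Markov's inequality, $N^2\le\sigma^2\big(2P_G\log(2\Lambda)+4\log(1/\delta)\big)$ with probability at least $1-\delta$. This gives (5) with the new $\beta$, and the rest of Appendices B and C applies unchanged. ∎

## E. Lower Bounds for the Multipliers

We prove Proposition 3.6. Take one node with $d=1$, $\mathcal X=[-2,2]^2$, $h=1$, $H=2$, and initial state $0$. Let $\Pi$ consist of the two constant actions $a=\pm1$. Set all noise to zero, which satisfies Assumption 3.1(a) for every $\sigma>0$. Use the basis $H_\theta=\theta p$, so that $A=(1,0)^\top$ and $B=\kappa=1$. Take $\theta^\dagger=0$ and fix $\alpha\in(0,1]$.

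**Approximation.** Let the true Hamiltonian be $-\alpha aq$. Then $f_\star=(0,\alpha a)$, $\epsilon_{\rm app}=\alpha$, and $\widehat\theta=0$. Use the exact learned step $\Psi^a(x)=x$ and the rewards $r_0=0$, $r_1=Rp$.

**Discretization.** Let the true Hamiltonian be $0$. Then $\epsilon_{\rm app}=0$ and $\widehat\theta=0$. Use the step $\Psi^a(q,p)=(q,p-\alpha a)$, for which $\epsilon_{\rm num}=\alpha$, and the rewards $r_0=R\alpha a$, $r_1=Rp$.

In both instances $L=0$, $L_\Phi=1$, and $L_R=R$, so $C_H=K_H=2R$. Action $a$ has learned value $0$ and true value $R\alpha a$. Thus $a=-1$ is optimal in $\widehat M$ and loses $2R\alpha$ in $M$, for every $n$. ∎
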